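\documentclass[oneside,11pt]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{Example}[thm]{Example}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spec}{spec}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Optimality of the partial transpose]{Optimality of the Partial Transpose among Positive Block Modifications of Wishart Matrices}
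\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Apply a unital positive map to the $m\times m$ blocks of a large unitarily invariant random matrix that converges strongly to a compactly supported law $\mu$. We prove that if $\mu$ is Marchenko--Pastur, or more generally freely infinitely divisible without negative jumps, then no such map produces a smaller limiting least eigenvalue than the transposition. In the Marchenko--Pastur case, equality holds only for maps having the transposition as a direct summand. For arbitrary $\mu$, the identity and the transposition together are optimal up to an error $O(m^{-1/2})$, and for $m\geq7$ the error cannot be dropped. It follows that, for fixed $m$, the PPT threshold of random induced states on $\C^d\otimes\C^m$ is the largest threshold of any positive map on $M_m(\C)$. Above it, with high probability, every compression of the first factor to dimension at most $\eps d$ is separable, for some $\eps>0$. We also show that the threshold $4$ on $\C^d\otimes\C^d$ is not exceeded by any deterministic sequence of positive maps with output dimension $e^{o(d)}$.
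\end{abstract}
\maketitle

\section{Introduction}

Fix $m\geq2$, write $M_m=M_m(\C)$, and let $A_d\in M_d\otimes M_m$ be a self-adjoint random matrix whose law is invariant under unitary conjugation. We assume that $A_d$ \emph{converges strongly} to a compactly supported law $\mu$: almost surely, its eigenvalue distribution tends to $\mu$ and its spectrum tends to $\supp\mu$ as $d\to\infty$. A linear map $\Phi:M_m\to M_n$ defines the block modification
\[
A_d^\Phi:=(\id_d\otimes\Phi)(A_d).
\]
For the transposition $t$ this is the partial transpose. Its limiting distribution, found by Arizmendi, Nechita and Vargas \cite{ANV}, is
\begin{equation}\label{eq:gamma}
\mu^\Gamma=(D_{1/m}\mu)^{\boxplus m(m+1)/2}\boxplus(D_{-1/m}\mu)^{\boxplus m(m-1)/2},
\end{equation}
where $D_a$ is dilation by $a$. Arizmendi and Zazueta-Obeso \cite{AZ}, extending \cite{AM}, recovered \eqref{eq:gamma} by splitting the partial transpose into free summands. Their summands depend on the choice of a group of order $m$, but they always add up to the same two exponents.

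Here we show that these exponents solve an extremal problem. For a class of laws containing the Wishart limits, no unital positive map moves the bottom of the spectrum further down than \eqref{eq:gamma} does.

\subsection*{Historical background}
A positive semidefinite matrix in $M_d\otimes M_m$ is \emph{separable} if it is a sum of tensor products of positive semidefinite matrices, and \emph{entangled} otherwise. A positive map $\Phi$ \emph{detects} $A$ if $A^\Phi$ has a negative eigenvalue. Only entangled matrices are detected, and each of them is detected by some map \cite{HHH}. The choice $\Phi=t$ gives the positive partial transpose (PPT) criterion of Peres \cite{Peres}. No small family of maps detects everything \cite{AS}, so criteria are often compared on the Wishart matrix
\begin{equation}\label{eq:W}
W=\frac1p\sum_{k=1}^pg_kg_k^*,\qquad \frac p{md}\longrightarrow c>0,
\end{equation}
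where the $g_k\in\C^d\otimes\C^m$ are independent standard complex Gaussian vectors. Up to normalization, $W$ is a random induced state. A stronger criterion keeps detecting $W$ up to a larger value of $c$, called its threshold.

Aubrun \cite{Aubrun} proved that the PPT threshold is $4$ when $m=d$. For fixed $m$, Banica and Nechita \cite{BN} obtained
\[
c_m:=2+2\sqrt{1-m^{-2}}.
\]
Other criteria have been treated one at a time; see \cite{JLN} for the reduction map and \cite{LM} for a recent account. Liu, Liu, Chen and Ma \cite{LLCM} gave a general bound: under a Lipschitz assumption, a positive map rarely detects $W$ once $p$ is a large multiple of $md\log(md)$. On the other hand, $W$ stays entangled for $c$ up to order $m$, both when $m=d$ \cite{ASY} and when $m$ is fixed \cite{Nechita}. Collins, Hayden and Nechita \cite{CHN} constructed random positive maps, with output dimension $d$, that detect PPT matrices correlated with the map.

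This leaves open whether some fixed, necessarily indecomposable, map improves on the transposition. The formula of \cite{ANV} requires a condition on the spectral projections of the Choi matrix, which a positive map need not satisfy. Variational descriptions of the spectrum are available for a given model (see Lehner \cite{Lehner}, and Montanari and Saeed \cite{MS} for block Wishart matrices). What is needed here is an optimization over all positive maps, whose extreme points are not classified.

\subsection*{Main Results}
Let $\cP_{m,n}$ be the set of unital positive maps $M_m\to M_n$. Unitality is only a normalization: compressing to the range of $\Phi(1)$ and conjugating by $\Phi(1)^{-1/2}$ does not change what $\Phi$ detects. Denote by $\lambda(\mu,\Phi)$ the almost sure limit of $\lambda_{\min}(A_d^\Phi)$.

Our main result, Theorem \ref{main-thm}, concerns freely infinitely divisible laws $\mu$ without negative jumps. For these,
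\begin{equation}\label{eq:main}
\lambda(\mu,\Phi)\geq\lambda(\mu,t)=\min\supp\mu^\Gamma\qquad\text{for all $n$ and all }\Phi\in\cP_{m,n}.
\end{equation}
For Marchenko--Pastur laws, equality holds exactly when $t$ is a direct summand of $\Phi$. So $c_m$ is the largest threshold of any positive map on $M_m$, and only maps containing the transposition attain it.

The reason is a quadrature rule. The Choi matrix of $\Phi\in\cP_{m,n}$ has a matrix-valued spectral distribution on $[-1,m]$ with mass $m$, first moment $1$ and second moment at most $m$. The Gauss--Radau rule for the moments $(m,1,m)$ and the endpoint $-1$ has nodes $\pm1$ and weights $(m\pm1)/2$. Up to a factor $m$, these are the dilations and the exponents in \eqref{eq:gamma}.

For an arbitrary law, with support of diameter $D$, Theorem \ref{thm:general} gives
\begin{equation}\label{eq:general}
\lambda(\mu,\Phi)\geq\min\{\lambda(\mu,\id),\lambda(\mu,t)\}-KD/\sqrt m,
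\end{equation}
with $K$ an absolute constant. Some error term is necessary: for every $m\geq7$, Proposition \ref{prop:counter} gives a law with $\lambda(\mu,\id)>0$ and $\lambda(\mu,t)>0$ that is detected by a fixed positive map.

Finally, we allow the map to vary. Let $m$ be fixed and $c>c_m$. With high probability, no positive map on $M_m$ with output dimension at most $\eps d$ detects $W$, even if it is chosen after seeing $W$. Equivalently, the compression of $W$ to $E\otimes\C^m$ is separable for every subspace $E$ of dimension at most $\eps d$ (Corollary \ref{cor:local}). For $c<c_m$, dimension $m$ already suffices to see entanglement. When both $m$ and $d$ grow, no deterministic sequence $\Phi\in\cP_{m,n}$ with $\log(nd)=o(\min(m,d))$ detects $W$ for $c>4$ (Theorem \ref{thm:balanced}).

Section \ref{sec:prelim} collects the facts on free probability and positive maps that we use. Section \ref{sec:model} describes the limiting operators. Section \ref{sec:opt} proves \eqref{eq:main} and \eqref{eq:general}, and Section \ref{sec:wishart} derives the consequences for Wishart matrices.

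\section{Preliminaries}\label{sec:prelim}

Inner products are linear in the second variable. We omit identity factors and reorder tensor factors when no confusion can arise. The matrix units are $E_{ij}$, and $\Tr_m$ is the unnormalized partial trace over $\C^m$.

\subsection{Limits of block modifications}
Let $X$ be the identity function on $\supp\mu$, viewed in the reduced free product of $(C(\supp\mu),\mu)$ and $(M_m,\frac1m\Tr)$. This algebra has a faithful trace and the form $\mathcal A\otimes M_m$, so $X=\sum x_{ij}\otimes E_{ij}$. The free cumulants of the entries are \cite[Lecture 14]{NS}
\begin{equation}\label{eq:cum}
\kappa_k(x_{i_1j_1},\dots,x_{i_kj_k})=m^{1-k}\kappa_k(\mu)\,\delta_{j_1i_2}\delta_{j_2i_3}\cdots\delta_{j_ki_1}.
\end{equation}
For $\Phi\in\cP_{m,n}$ put $\Phi_{ij}=\Phi(E_{ij})$ and $X^\Phi=\sum x_{ij}\otimes\Phi_{ij}$. By the theorem of Collins and Male \cite{CM}, $A_d$ and the matrices $I_d\otimes E_{ij}$ are strongly asymptotically free. Strong convergence passes to polynomials with fixed matrix coefficients, so almost surely
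\[
\lambda_{\min}(A_d^\Phi)\longrightarrow\lambda(\mu,\Phi)=\min\spec X^\Phi .
\]
A unital positive map is a contraction. Hence $\|\Phi_{ij}\|\leq1$, and $\|Y^\Phi\|\leq m^2\|Y\|$ for every block operator $Y$.

\subsection{Choi matrices}
Let $dv$ be the uniform probability on the unit sphere of $\C^m$. Its moments are
\begin{equation}\label{eq:sphere}
\int v_{i_1}\cdots v_{i_k}\bar v_{j_1}\cdots\bar v_{j_k}\,dv=\frac{\#\{\pi\in S_k:\ i_l=j_{\pi(l)}\text{ for all }l\}}{m(m+1)\cdots(m+k-1)}.
\end{equation}
The \textbf{Choi matrix} of $\Phi$ is $C=\sum E_{ij}\otimes\Phi_{ij}$. The following facts are standard. The bound on $\Tr_mC^2$ is an operator form of the estimate behind the separable ball of Gurvits and Barnum \cite{GB}.

\begin{lemma}\label{lem:choi}
If $\Phi\in\cP_{m,n}$, then
\[
-1\leq C\leq m,\qquad \Tr_mC=1,\qquad \Tr_mC^2\leq m .
\]
If moreover $C^2=1$, then $\Phi$ is unitarily equivalent to a direct sum of copies of $t$.
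\end{lemma}
\begin{proof}
By \eqref{eq:sphere},
\begin{equation}\label{eq:1+C}
1+C=m(m+1)\int\bar v\bar v^*\otimes\Phi(vv^*)\,dv,
\end{equation}
which lies between $0$ and $m+1$. Also $\Tr_mC=\Phi(1)=1$. Let $F_1,\dots,F_{m^2}$ be a Hermitian basis of $M_m$ with $\Tr F_kF_l=\delta_{kl}$. Then $\sum F_k\otimes F_k=\sum E_{ij}\otimes E_{ji}$, and Kadison's inequality $\Phi(F)^2\leq\Phi(F^2)$ for Hermitian $F$ \cite{Kadison} gives
\begin{equation}\label{eq:kad}
\Tr_mC^2=\sum_k\Phi(F_k)^2\leq\Phi\Big(\sum_kF_k^2\Big)=m.
\end{equation}
If $C^2=1$, equality holds for every such basis, so $\Phi(F)^2=\Phi(F^2)$ for all Hermitian $F$. Thus $\Phi$ is a Jordan homomorphism, and hence a direct sum of a representation and an antirepresentation \cite{Stormer}, that is, of copies of $\id$ and $t$. The Choi matrix of $\id$ is singular, so $\id$ does not occur.
\end{proof}

\subsection{Freely infinitely divisible laws}
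A compactly supported law $\mu$ is freely infinitely divisible if and only if
\[
\kappa_1(\mu)=\alpha,\qquad\kappa_{k+2}(\mu)=\int x^k\,d\rho(x)\quad(k\geq0),
\]
for a real $\alpha$ and a finite compactly supported measure $\rho$ \cite[Lecture 13]{NS}. We say that $\mu$ has \textbf{no negative jumps} if $\supp\rho\subset[0,\infty)$. We disregard the trivial case $\rho=0$ and put $x_*=\max\supp\rho$. The limit $\mu_c$ of \eqref{eq:W} has $\alpha=1$ and $\rho=c^{-1}\delta_{1/c}$. Semicircular laws and compound free Poisson laws with bounded positive jumps are further examples.

For $\beta>x_*/m$ define
\begin{equation}\label{eq:h}
h(\beta)=\alpha-\beta-\frac1{m\beta}\int\frac{m-u(x)}{1-u(x)^2}\,d\rho(x),\qquad u(x)=\frac x{m\beta}\in[0,1).
\end{equation}

\begin{lemma}\label{lem:edge}
If $\mu$ has no negative jumps, then $\lambda(\mu,t)\leq\sup_{\beta>x_*/m}h(\beta)$.
\end{lemma}
\begin{proof}
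By \eqref{eq:gamma}, $\mu^\Gamma$ is freely infinitely divisible with parameters $\alpha$ and
\[
\rho^\Gamma=\tfrac{m+1}{2m}D_{1/m}\rho+\tfrac{m-1}{2m}D_{-1/m}\rho .
\]
In these terms, $h(\beta)=\alpha-\beta-\int(\beta+x)^{-1}d\rho^\Gamma(x)$. The reciprocal Cauchy transform $\mathcal F$ of $\mu^\Gamma$ has positive derivative on $(-\infty,\lambda(\mu,t))$ and maps this interval onto some $(-\infty,w_0)$. Its inverse is real analytic there, and near $-\infty$
\[
\mathcal F^{-1}(w)=w+\alpha+\int\frac{d\rho^\Gamma(x)}{w-x}.
\]
So the Cauchy transform of $\rho^\Gamma$ continues analytically across $(-\infty,w_0)$ with real values. By Stieltjes inversion, $w_0\leq\min\supp\rho^\Gamma=-x_*/m$, and the identity holds for all $w<w_0$. Every $z<\lambda(\mu,t)$ therefore equals $h(\beta)$ with $\beta=-\mathcal F(z)>x_*/m$.
\end{proof}

\section{First-letter decomposition}\label{sec:model}

We realize the entries $x_{ij}$ on a space of words, so that they act only on the first letter. Take a real number $\alpha$, Hilbert spaces $\cK$ and $H$, a vector $\xi\in\cK$, a bounded self-adjoint operator $S$ on $\cK$, and a contraction
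\[
J:H\longrightarrow\C^m\otimes\cK\otimes\C^m\otimes H .
\]
We call the two copies of $\C^m$ the \emph{legs} $a$ and $b$, in this order. With $\ell_{ij}\eta=e_i\otimes\xi\otimes e_j\otimes\eta$, consider the operators
\begin{equation}\label{eq:model}
x_{ij}=\alpha\delta_{ij}+m^{-1/2}(J^*\ell_{ij}+\ell_{ji}^*J)+m^{-1}J^*(E_{ij}\otimes S\otimes1\otimes1)J .
\end{equation}
Put $\iota=\sum_j\ell_{jj}$, and let $C$ act on the leg $a$ and on $\C^n$. Then $C\iota=\sum\ell_{ij}\otimes\Phi_{ij}$. Hence, for $\eta\in H\otimes\C^n$ and $\zeta=J\eta$,
\begin{equation}\label{eq:form}
\langle\eta,X^\Phi\eta\rangle=\alpha\|\eta\|^2+2m^{-1/2}\operatorname{Re}\langle\zeta,C\iota\eta\rangle+m^{-1}\langle\zeta,SC\zeta\rangle .
\end{equation}

\begin{lemma}\label{lem:fock}
Let $\mu$ be freely infinitely divisible with parameters $(\alpha,\rho)$. Take $\cK=L^2(\rho)$, $\xi=1$, and let $S$ be multiplication by $x$. There are $H$ and $J$ such that the operators \eqref{eq:model}, restricted to a reducing subspace, form a faithful copy of the entries of $X$.
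\end{lemma}
\begin{proof}
Let $H$ be the full Fock space over $\C^m\otimes\cK\otimes\C^m$. Let $J$ annihilate the vacuum and split off the first factor of every other tensor. The last three terms of \eqref{eq:model} are then creation, annihilation and gauge operators. The only nonzero vacuum cumulants of such operators are \cite[Lecture 13]{NS}
\[
\kappa_k\big(\ell(f)^*,\Lambda(T_1),\dots,\Lambda(T_{k-2}),\ell(g)\big)=\langle f,T_1\cdots T_{k-2}\,g\rangle,
\]
and this gives \eqref{eq:cum}. The cyclic subspace of the vacuum is therefore the GNS space of a faithful trace on the algebra of the entries.
\end{proof}

For two legs $a,b$, let $\Omega_{ab}$ be the projection onto $m^{-1/2}\sum e_j\otimes e_j$ in those legs. For three distinct legs, $\|\Omega_{ab}\Omega_{bc}\|=1/m$. Applying $J$ a second time, to the factor $H$, creates two more legs $a',b'$.

\begin{lemma}\label{lem:free}
Let $\mu$ be any compactly supported law. Write multiplication by $x$ on $L^2(\mu)=\C1\oplus\cK$ as
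\[
\begin{pmatrix}\alpha&\xi^*\\ \xi&\alpha+S\end{pmatrix},
\]
so that $\alpha$ is the mean and $\sigma=\|\xi\|$ is the standard deviation. The entries of $X$ have a faithful realization \eqref{eq:model} in which
\begin{equation}\label{eq:reduced}
\Omega_{ba'}(1\otimes J)J=0 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\cH$ be the free product Hilbert space. Since $M_m$ acts on it, $\cH=\C^m\otimes H$ for some $H$. Let $B$ be the projection onto the words beginning with a letter from $\cK$. By construction,
\[
B\cH=\cK\otimes(1-B)\cH\subset\cK\otimes\C^m\otimes H,\qquad BE_{ij}B=m^{-1}\delta_{ij}B,
\]
and $X=\alpha+V+V^*+SB$, where $V\omega=\xi\otimes(1-B)\omega$. Define
\[
J\eta=\sqrt m\sum_ie_i\otimes B(e_i\otimes\eta).
\]
The formula for $BE_{ij}B$ shows that $J$ is a partial isometry with range $\C^m\otimes\cK\otimes(1-B)\cH$. Moreover,
\begin{align*}
\langle e_i\otimes\eta,V(e_j\otimes\eta')\rangle&=m^{-1/2}\langle J\eta,\ell_{ij}\eta'\rangle,\\
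\langle e_i\otimes\eta,SB(e_j\otimes\eta')\rangle&=m^{-1}\langle J\eta,(E_{ij}\otimes S)J\eta'\rangle,
\end{align*}
which is \eqref{eq:model}. Finally, let $\omega=\sum e_j\otimes\omega_j\in(1-B)\cH$. Contracting the first two legs of $(1\otimes J)\omega$ gives $\sqrt m\sum_jB(e_j\otimes\omega_j)=\sqrt mB\omega=0$. This proves \eqref{eq:reduced}.
\end{proof}

\begin{Example}\label{ex:t}
Take $\Phi=t$ in the realization of Lemma \ref{lem:free}, with $\sigma>0$. Then $C$ is the flip and $U=(\sigma\sqrt m)^{-1}C\iota$ is an isometry. By \eqref{eq:form}, $X^t$ is within $\|S\|/m$ of $\alpha+\sigma(T+T^*)$, where $T=J^*U$. For $\eta=\sum\eta_i\otimes e_i$, the description of the range of $J$ gives
\[
\|\eta\|^2-\|T\eta\|^2=\frac1m\sum_{i,j}\|B(e_j\otimes\eta_i)\|^2=\frac{\|J\eta\|^2}{m^2}.
\]
So the contraction $T$ is within $m^{-2}$ of the isometry $T_0$ in its polar decomposition. This isometry is not onto, because $B$ vanishes on $L^2(M_m)$ and so $J$ has a kernel. Hence $\spec(T_0+T_0^*)=[-2,2]$, and
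\begin{equation}\label{eq:tedge}
-\frac{\|S\|}m\leq\lambda(\mu,t)-(\alpha-2\sigma)\leq\frac{\|S\|}m+\frac{2\sigma}{m^2}.
\end{equation}
\end{Example}

\section{Optimality of the partial transpose}\label{sec:opt}

\subsection{A quadrature inequality for Choi matrices}

\begin{lemma}\label{lem:quad}
For $\Phi\in\cP_{m,n}$ and $0\leq u<1$, put $\Delta_u=\frac{m-u}{1-u^2}-\Tr_m\frac{C^2}{1+uC}$. Then
\[
(1-u)(1+u)^2\Delta_u=\big(m-\Tr_mC^2\big)+u\Tr_m\frac{(C+1)(C-1)^2}{1+uC},
\]
and both terms on the right are positive semidefinite.
\end{lemma}
\begin{proof}
Apply the identity
\[
\frac{(1-u)(1+u)^2x^2+u(x+1)(x-1)^2}{1+ux}=x^2-u(1+u)x+u
\]
to $C$ and take $\Tr_m$. The right side becomes $\Tr_mC^2-m+(1+u)(m-u)$, which gives the formula. Positivity follows from Lemma \ref{lem:choi}.
\end{proof}

\subsection{Proof of Main Theorem}
We combine Lemma \ref{lem:quad} with a completion of the square in Fock space, as in Lehner's method \cite{Lehner}. We say that $\Phi$ \emph{contains the transposition} if it is unitarily equivalent to $t$ or to $t\oplus\Psi$ for some $\Psi$.

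\begin{thm}\label{main-thm}
Let $\mu$ be a compactly supported freely infinitely divisible law without negative jumps. For all $m\geq2$, $n\geq1$ and $\Phi\in\cP_{m,n}$,
\[
\lambda(\mu,\Phi)\geq\lambda(\mu,t)=\sup_{\beta>x_*/m}h(\beta).
\]
Suppose also that $x_*>0$ and $\rho(\{x_*\})>0$, as is the case for $\mu_c$. Then equality holds if and only if $\Phi$ contains the transposition.
\end{thm}
\begin{proof}
Use the realization of Lemma \ref{lem:fock} and fix $\beta>x_*/m$. Since $0\leq S\leq x_*$ and $C\geq-1$ act on different factors,
\[
M:=\beta+SC/m\geq\beta-x_*/m>0 .
\]
Put $R=m^{-1/2}M^{-1}C\iota$. For a continuous function $f$ we have $\iota^*f(S,C)\iota=\int\Tr_mf(x,C)\,d\rho(x)$. Therefore
\[
R^*MR=\frac1{m\beta}\int\Tr_m\frac{C^2}{1+u(x)C}\,d\rho(x).
\]
Adding and subtracting $\beta\|J\eta\|^2$ in \eqref{eq:form}, we obtain
\begin{equation}\label{eq:sos}
\begin{split}
\big\langle\eta,(X^\Phi-h(\beta))\eta\big\rangle={}&\beta\big(\|\eta\|^2-\|J\eta\|^2\big)+\big\|M^{1/2}(J\eta+R\eta)\big\|^2\\
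&+\frac1{m\beta}\int\langle\eta,\Delta_{u(x)}\eta\rangle\,d\rho(x).
\end{split}
\end{equation}
All three terms are nonnegative, so $\lambda(\mu,\Phi)\geq\sup h$. Together with Lemma \ref{lem:edge}, this proves the first assertion.

If $\Phi$ contains the transposition, then $X^t$ is a direct summand of $X^\Phi$ and equality holds. Conversely, assume equality. The atom at $x_*$ makes $h$ tend to $-\infty$ at both ends of its domain, so we may choose $\beta$ with $h(\beta)=\lambda(\mu,\Phi)$. There are unit vectors $\eta_k$ along which all three terms of \eqref{eq:sos} tend to $0$. After passing to a subsequence, the states $y\mapsto\langle\eta_k,y\eta_k\rangle$ on $M_n$ converge to a state $\omega$. Let $\Pi\neq0$ be its support projection.

The vanishing of the first two terms gives, for $y\in M_n$,
\[
\omega(y)=\lim_k\langle J\eta_k,yJ\eta_k\rangle=\lim_k\langle R\eta_k,yR\eta_k\rangle=\frac1{m\beta^2}\int\omega\big(\Tr_m[C_xyC_x]\big)\,d\rho(x),
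\]
where $C_x=C(1+u(x)C)^{-1}$. Taking $y=1-\Pi$ and using the atom, we get $(1-\Pi)C_{x_*}\Pi=0$. Since $C_{x_*}$ is self-adjoint, it commutes with $\Pi$. So does $C$, which is a function of $C_{x_*}$. Thus $\Pi$ reduces $\Phi$.

The vanishing of the third term gives $\omega(\Delta_{u(x_*)})=0$. As $u(x_*)>0$, Lemma \ref{lem:quad} yields $(C+1)(C-1)^2\Pi=0$, and hence $C^2\Pi=\Pi$. By Lemma \ref{lem:choi}, the restriction of $\Phi$ to the range of $\Pi$ is a direct sum of copies of $t$.
\end{proof}

\subsection{Arbitrary distributions}
For a general law the operator $S$ has no sign, and Lemma \ref{lem:quad} no longer applies. We use two letters of each word instead of one.

Fix $\Phi\in\cP_{m,n}$. For bounded functions $f,g$ on the unit sphere of $\C^m$, with values in a Hilbert space having $\C^n$ as a tensor factor, define the positive semidefinite form
\[
[f,g]=(m+1)\int\langle f_v,\Phi(vv^*)g_v\rangle\,dv,\qquad[f]=[f,f].
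\]
Vectors are identified with constant functions. To \emph{pair} a leg with $v$ means to apply the functional $v^*$ to it. Let $N_a=N_a(v)$ be the projection onto $\bar v$ in the leg $a$, and $N_b=N_b(v)$ the projection onto $v$ in the leg $b$. Let $C'=\sum E_{ji}\otimes\Phi_{ij}$, the Choi matrix of $\Phi\circ t$, act on the leg $b$ and on $\C^n$. Put
\[
L_a=(1+C)/m,\qquad L_b=(1+C')/m .
\]
By Lemma \ref{lem:choi}, each $L\in\{L_a,L_b\}$ satisfies
\begin{equation}\label{eq:L}
0\leq L\leq2,\qquad\Omega_{ab}L\Omega_{ab}=\tfrac{m+1}{m^2}\,\Omega_{ab}.
\end{equation}

\begin{lemma}\label{lem:sphere}
Let $y$ and $z$ be vectors of norm at most one.
\begin{enumerate}
\item We have $[y]=(1+\frac1m)\|y\|^2$, $[N_ay]=\langle y,L_ay\rangle$, $[N_by]=\langle y,L_by\rangle$ and $[N_aN_by]\leq6/m$.
\item Suppose that $z=\sum e_i\otimes e_j\otimes z_{ij}$ satisfies $\Omega_{ab}z=0$, and put $f_v=\sqrt m\sum v_i\bar v_jz_{ij}$. Then, for every vector $\eta$,
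\[
[f,\eta]=m^{-1/2}\sum_{i,j}\langle z_{ij},\Phi_{ij}\eta\rangle,\qquad[f]\leq\langle z,(L_a+L_b)z\rangle .
\]
\item Suppose that $y$ has three legs $1,2,3$ with $\|\Omega_{12}y\|\leq1/m$ and $\|\Omega_{23}y\|\leq1/m$. Let $y_v$ be obtained by pairing the legs $1,3$ with $v$ and the leg $2$ with $\bar v$, or vice versa. Then $[\sqrt m\,y_v]\leq2/m$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The identities follow from $\int vv^*dv=1/m$ and \eqref{eq:1+C}. For the inequality, split $y$ by means of $\Omega_{ab}$. If $\Omega_{ab}y=0$, then $\Phi(vv^*)\leq1$ and \eqref{eq:sphere} give $[N_aN_by]\leq1/m$. If $\Omega_{ab}y=y$, pairing the two legs gives a constant vector of norm at most $m^{-1/2}$, so $[N_aN_by]\leq2/m$. Now use the triangle inequality.

(2) Expand both integrals by \eqref{eq:sphere}. Every permutation that matches the two indices of one $z_{ij}$ contributes zero. One permutation remains in $[f,\eta]$ and gives the stated value. Three remain in $[f]$ and give $\langle z,(1+C+C')z\rangle/(m+2)$, which is at most $\langle z,(L_a+L_b)z\rangle$.

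(3) Expand $m(m+1)(m+2)\int\|y_v\|^2dv$. The two permutations that match the leg $2$ with its copy contribute at most $2$. The other four contribute $\|y'+y''\|^2$, where $y'$ and $y''$ are the contractions of $y$ over the legs $1,2$ and $2,3$. These have norms $\sqrt m\|\Omega_{12}y\|$ and $\sqrt m\|\Omega_{23}y\|$. Hence $[\sqrt m\,y_v]\leq(2+4/m)/(m+2)=2/m$.
\end{proof}

\begin{thm}\label{thm:general}
There is an absolute constant $K$ with the following property. If $\supp\mu$ has diameter $D$, then for all $m\geq2$, $n\geq1$ and $\Phi\in\cP_{m,n}$,
\[
\lambda(\mu,\Phi)\geq\min\{\lambda(\mu,\id),\lambda(\mu,t)\}-KD/\sqrt m .
\]
\end{thm}
\begin{proof}
Use the realization of Lemma \ref{lem:free}. We may assume $\sigma>0$. Note that $\|S\|\leq D$ and $2\sigma\leq D$. By \eqref{eq:tedge} we may replace $\lambda(\mu,t)$ by $\alpha-2\sigma$. Since $\Phi$ is unital, we may then translate $\mu$ so that
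\[
\min\{\min\supp\mu,\ \alpha-2\sigma\}=0 .
\]
Now $2\sigma\leq\alpha\leq D$. Multiplication by $x$ is positive, so its Schur complement gives $S\geq\xi\xi^*/\alpha-\alpha$. Write $\epsilon=m^{-1/2}$; all implied constants below are absolute. For a unit vector $\eta\in H\otimes\C^n$ we must show $\langle\eta,X^\Phi\eta\rangle\geq-O(D\epsilon)$.

\smallskip
\noindent\textbf{Step 1: the terms of \eqref{eq:form}.}
Let $\zeta=J\eta$, and let $\hat\zeta$ be obtained by pairing its factor $\cK$ with $\xi/\sigma$. Put
\[
z=(1-\Omega_{ab})\hat\zeta,\qquad\theta_a=\langle\zeta,L_a\zeta\rangle,\qquad\hat\theta_a=\langle\hat\zeta,L_a\hat\zeta\rangle,\qquad\theta_b=\langle\zeta,L_b\zeta\rangle .
\]
By \eqref{eq:L} and $\langle\hat\zeta,L_b\hat\zeta\rangle\leq\theta_b$,
\begin{equation}\label{eq:z}
\langle z,L_az\rangle\leq\hat\theta_a+O(\epsilon),\qquad\langle z,L_bz\rangle\leq\theta_b+O(\epsilon).
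\end{equation}
Define $f$ from $z$ as in Lemma \ref{lem:sphere}(2). We have
\[
m^{-1/2}\langle\zeta,C\iota\eta\rangle=\sigma m^{-1/2}\sum\langle\hat\zeta_{ij},\Phi_{ij}\eta\rangle .
\]
Here $z$ contributes $\sigma[f,\eta]$, and $\Omega_{ab}\hat\zeta$ contributes at most $\sigma/m$ in modulus, because $\sum\Phi_{ii}=1$. Also $SC/m=SL_a-S/m$, where $S$ and $L_a\geq0$ act on different factors. Thus \eqref{eq:form} gives
\begin{equation}\label{eq:step1}
\langle\eta,X^\Phi\eta\rangle\geq\alpha(1-\theta_a)+\frac{\sigma^2}\alpha\hat\theta_a-2\sigma\big|[f,\eta]\big|-O(D\epsilon).
\end{equation}

\smallskip
\noindent\textbf{Step 2: splitting by the first letter.}
For functions with values in $H\otimes\C^n$ define
\[
[g,g']_a=[N_aJg,N_aJg'],\qquad[g,g']_b=[(1-N_a)N_bJg,(1-N_a)N_bJg'],
\]
and $[g,g']_0=[g,g']-[g,g']_a-[g,g']_b$. All three forms are positive semidefinite, since $N_a$ and $(1-N_a)N_b$ are mutually orthogonal projections and $J$ is a contraction not acting on $\C^n$. By Lemma \ref{lem:sphere}(1),
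\begin{equation}\label{eq:eta}
[\eta]_a=\theta_a,\qquad[\eta]_b=\theta_b+O(\epsilon),\qquad[\eta]_0=1-\theta_a-\theta_b+O(\epsilon).
\end{equation}
We claim that
\begin{equation}\label{eq:f}
[f]\leq\hat\theta_a+\theta_b+O(\epsilon),\qquad[f]_a\leq2\epsilon^2,\qquad[f]_b\leq\theta_b+O(\epsilon).
\end{equation}
The first bound follows from Lemma \ref{lem:sphere}(2) and \eqref{eq:z}. For the others, let $y=(1\otimes J)z$, which has legs $a,b,a',b'$. Then $Jf_v$ is $\sqrt m\,y$ with the leg $a$ paired with $\bar v$ and the leg $b$ paired with $v$. We have $\Omega_{ab}y=0$, and \eqref{eq:reduced} gives
\[
\|\Omega_{ba'}y\|=\|\Omega_{ba'}\Omega_{ab}(1\otimes J)\hat\zeta\|\leq1/m .
\]
Lemma \ref{lem:sphere}(3), applied to the legs $a,b,a'$, proves the second bound.

For the third bound, drop the factor $1-N_a$. We must estimate $[\sqrt m\,y_v]$, where $y_v$ is $y$ with $b,b'$ paired with $v$ and $a$ paired with $\bar v$. Write $y=y^{(1)}+y^{(2)}$ with $y^{(1)}=\Omega_{ab'}y$. Then $\Omega_{ab'}y^{(2)}=0$ and $\|\Omega_{ab}y^{(2)}\|=\|\Omega_{ab}\Omega_{ab'}y\|\leq1/m$. Lemma \ref{lem:sphere}(3), applied to the legs $b,a,b'$, gives $[\sqrt m\,y^{(2)}_v]\leq2\epsilon^2$. In $y^{(1)}$, pairing the legs $a$ and $b'$ only produces the factor $m^{-1/2}$. Hence, by Lemma \ref{lem:sphere}(1),
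\[
[\sqrt m\,y^{(1)}_v]=\langle y^{(1)},L_by^{(1)}\rangle\leq\langle y,L_by\rangle\leq\langle z,L_bz\rangle .
\]
The inequalities hold because $L_b\geq0$ acts on factors untouched by $\Omega_{ab'}$ and $J$. The triangle inequality and \eqref{eq:z} complete the proof of \eqref{eq:f}.

\smallskip
\noindent\textbf{Step 3: conclusion.}
Apply the Cauchy--Schwarz inequality to each of the three forms, and use $[f]_0\leq[f]-[f]_b$ and $\sigma^2/\alpha\leq\sigma$. By \eqref{eq:eta} and \eqref{eq:f},
\begin{align*}
2\sigma\big|[f,\eta]\big|&\leq\alpha[\eta]_0+\frac{\sigma^2}\alpha[f]_0+\sigma[\eta]_b+\sigma[f]_b+O(D\epsilon)\\
&\leq\alpha[\eta]_0+\sigma[\eta]_b+\frac{\sigma^2}\alpha[f]+\Big(\sigma-\frac{\sigma^2}\alpha\Big)[f]_b+O(D\epsilon)\\
&\leq\alpha(1-\theta_a)+\frac{\sigma^2}\alpha\hat\theta_a-(\alpha-2\sigma)\theta_b+O(D\epsilon).
\end{align*}
Since $(\alpha-2\sigma)\theta_b\geq0$, the theorem follows from \eqref{eq:step1}.
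\end{proof}

\begin{remark}
Fix $\mu$ with compact support in $(0,\infty)$. By \eqref{eq:tedge} and Theorem \ref{thm:general}, the following holds for all large $m$. If $\alpha<2\sigma$, the transposition detects $X$. If $\alpha>2\sigma$, no positive map on $M_m$ does. We do not know whether the rate $m^{-1/2}$ is optimal.
\end{remark}

\subsection{A distribution for which the transposition is not optimal}

\begin{prop}\label{prop:counter}
For every $m\geq7$ there are a two-point law $\mu$, an integer $n$ and $\Phi\in\cP_{m,n}$ such that
\[
\lambda(\mu,\Phi)<0<\min\{\lambda(\mu,\id),\lambda(\mu,t)\}.
\]
\end{prop}
\begin{proof}
Start with $\mu=q\delta_0+(1-q)\delta_1$, for which $\alpha=1-q$, $\sigma^2=q(1-q)$ and $S=2q-1$. At $q=1/m$,
\[
\alpha-2\sigma-\frac{|S|}m=\frac1m\Big(m-2+\frac2m-2\sqrt{m-1}\Big)>0 .
\]
By \eqref{eq:tedge}, we can fix $q$ slightly larger than $1/m$ with $\lambda(\mu,t)>0$. It suffices to find $\Phi$ with $\lambda(\mu,\Phi)<0$, and then to translate $\mu$ slightly to the right. We do this by a form of the range criterion for separability.

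Let $X$ act on $\C^m\otimes H$ and put $Q=1-X$. For a unit vector $v$, the projections $Q$ and $vv^*$ are free, with traces $q>1/m$. By the known distribution of a product of two free projections \cite[Section 3.6]{VDN},
\[
Q_v:=(v^*\otimes1)Q(v\otimes1)\geq\delta:=\Big(\sqrt{q(1-1/m)}-\sqrt{(1-q)/m}\Big)^2>0 .
\]
Suppose that $X^\Phi\geq0$ for every unital positive $\Phi$. By \cite{HHH}, the compression of $X$ to $\C^m\otimes E$ is then a finite sum $\sum vv^*\otimes M_v$, with $M_v\geq0$, for every finite-dimensional $E\subset H$. Choose a $\delta/4$-net $v_1,\dots,v_N$ of the sphere, and group the terms according to a nearest point of the net. If $v$ is assigned to $v_l$, then $v_lv_l^*\leq vv^*+\delta/2$. Taking weak limits along a subnet of the spaces $E$, we obtain
\[
X=\sum_{l=1}^NX_l,\qquad X_l\geq0,\qquad v_lv_l^*\otimes M_l\leq X_l+\tfrac\delta2\,1\otimes M_l,\qquad M_l=\Tr_mX_l .
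\]
Since $QXQ=0$, every $QX_lQ$ vanishes. Therefore
\[
\delta\|M_l\|\leq\|M_l^{1/2}Q_{v_l}M_l^{1/2}\|=\|Q(v_lv_l^*\otimes M_l)Q\|\leq\tfrac\delta2\|M_l\|.
\]
So all the $M_l$ vanish and $X=0$, a contradiction.
\end{proof}

\section{Applications to Wishart Matrices}\label{sec:wishart}

\subsection{Thresholds of fixed maps}

\begin{cor}\label{cor:threshold}
Fix $\Phi\in\cP_{m,n}$ and let $W$ be as in \eqref{eq:W}. If $c>c_m$, then almost surely $W^\Phi>0$ for all large $d$. If $\Phi$ does not contain the transposition, the same holds for all $c>c_m-\theta$, for some $\theta=\theta(\Phi)>0$.
\end{cor}
\begin{proof}
Substituting $u=1/(cm\beta)$ in \eqref{eq:h} gives
\[
\lambda(\mu_c,t)=\max_{0<u<1}\Big(\frac{1-mu}{1-u^2}-\frac1{cmu}\Big).
\]
This has the sign of $c-c_m$, because $c_m=\min_{0<y<1}\frac{1-y^2/m^2}{y(1-y)}$. Theorem \ref{main-thm} gives the first assertion. It also gives $\lambda(\mu_{c_m},\Phi)>0$ when $\Phi$ does not contain $t$. For $c>1$ the quantile function of $\mu_c$ depends continuously on $c$ in the uniform norm, so $\lambda(\mu_c,\Phi)$ is continuous in $c$. The second assertion follows.
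\end{proof}

\subsection{Growing output dimension}
We keep $m$ fixed and put $\lambda_*(\mu)=\inf\{\lambda(\mu,\Phi):n\geq1,\ \Phi\in\cP_{m,n}\}$. Part (2) below is a one-sided statement about the matrix range of the blocks of $A_d$ up to level $\eps d$. At a fixed level, convergence of matrix ranges follows from strong convergence, as shown by Gerhold and Shalit \cite{GS}.

We use the following theorem of Chen, Garza-Vargas and van Handel \cite[Theorem 1.1]{CGV}. Let $\mathbf G$ be a tuple of $k$ independent $d\times d$ GUE matrices, with entry variance $1/d$, and $\mathbf s$ a free semicircular $k$-tuple. If $\eps\in(0,1]$ and $P$ is a noncommutative polynomial with coefficients in $M_n$, where $n\leq e^{\gamma d\eps^2}$, then
\begin{equation}\label{eq:CGV}
\PP\big(\|P(\mathbf G)\|\geq(1+\eps)\|P(\mathbf s)\|\big)\leq\frac d{\gamma\eps}e^{-\gamma d\eps^2}.
\end{equation}
Here $\gamma>0$ depends only on $k$ and the degree of $P$.

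\begin{prop}\label{prop:uniform}
Let $A_d$ be unitarily invariant and converge strongly to $\mu$, and suppose that $\supp\mu$ is an interval. For every $\delta>0$ there is $\eps=\eps(m,\mu,\delta)>0$ such that, as $d\to\infty$:
\begin{enumerate}
\item $\PP\big(\lambda_{\min}(A_d^\Phi)\geq\lambda_*(\mu)-\delta\big)\to1$, uniformly over $n\leq e^{\eps d}$ and $\Phi\in\cP_{m,n}$;
\item $\PP\big(\lambda_{\min}(A_d^\Phi)\geq\lambda_*(\mu)-\delta\text{ for all }n\leq\eps d\text{ and all }\Phi\in\cP_{m,n}\big)\to1$.
\end{enumerate}
\end{prop}
\begin{proof}
It suffices to prove both statements with $7\delta$ in place of $\delta$.

(1) With $F_k$ as in \eqref{eq:kad}, the matrix $G=m^{-1/2}\sum G_k\otimes F_k$ is a GUE matrix of size $md$. Its limit $s=m^{-1/2}\sum s_k\otimes F_k$ is semicircular and free from $M_m$. As in \cite{CM}, couple $A_d$ and $G$ so that their ordered eigenvalues have the same eigenvectors. The monotone map $f:\mathbb R\to\supp\mu$ taking the semicircle law to $\mu$ is continuous, because $\supp\mu$ is an interval. The empirical quantile functions converge uniformly, so $\|A_d-f(G)\|\to0$ in probability. Also, $f(s)$ is a copy of $X$.

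Choose a real polynomial $P$ with $m^2|P-f|\leq\delta$ on $[-3,3]$. Let $g$ be a bounded Lipschitz function equal to $P$ on that interval, and put $M=1+m^2\sup|g|$. With probability tending to one,
\begin{equation}\label{eq:couple}
g(G)=P(G)\quad\text{and}\quad\|A_d^\Phi-g(G)^\Phi\|\leq2\delta\ \text{ for all unital positive }\Phi .
\end{equation}
The operator $M-P(s)^\Phi$ is positive, with norm at most $\min\{2M,M-\lambda_*+\delta\}$. It is a polynomial of bounded degree in the $s_k$, with coefficients in $M_n$. By \eqref{eq:CGV}, there is $\eps_1>0$ such that
\begin{equation}\label{eq:single}
\PP\big(\lambda_{\min}(g(G)^\Phi)\geq\lambda_*-2\delta\big)\to1,\qquad\text{uniformly over }n\leq e^{\eps_1d},\ \Phi\in\cP_{m,n}.
\end{equation}
With \eqref{eq:couple}, this proves (1).

(2) We first reduce to vectors whose Schmidt coefficients are comparable. Write $Y=g(G)=\sum Y_{ij}\otimes E_{ij}$, and let $\eta=\sum_k\tau_k\,a_k\otimes b_k$ be the Schmidt decomposition of a unit vector in $\C^d\otimes\C^n$. Put $L=M/\delta$. Cut the line into intervals of length $L$, with a uniformly random offset, and write $\eta=\sum_I\eta_I$ according to the interval containing $\log\tau_k$. Two indices $k,l$ are separated with probability at most $|\log(\tau_k/\tau_l)|/L$, and $\tau_k\tau_l|\log(\tau_k/\tau_l)|\leq(\tau_k^2+\tau_l^2)/2$. Averaging over the offset,
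\[
\Big|\langle\eta,Y^\Phi\eta\rangle-\E\sum_I\langle\eta_I,Y^\Phi\eta_I\rangle\Big|\leq\sum_{i,j}\sum_{k,l}\frac{\tau_k^2+\tau_l^2}{2L}\,|\langle a_k,Y_{ij}a_l\rangle|\,|\langle b_k,\Phi_{ij}b_l\rangle|\leq\frac ML=\delta .
\]
The last inequality is Cauchy--Schwarz along rows and columns. Since $\sum\|\eta_I\|^2=1$, some normalized piece $\eta'$ satisfies $\langle\eta',Y^\Phi\eta'\rangle\leq\langle\eta,Y^\Phi\eta\rangle+\delta$. If $\eta'$ has Schmidt rank $r$, its Schmidt coefficients are at most $e^L/\sqrt r$.

For $\Psi\in\cP_{m,r}$, let $\Lambda_\Psi$ be the minimum of $\langle\eta',Y^\Psi\eta'\rangle$ over the unit vectors of $\C^d\otimes\C^r$ with Schmidt coefficients at most $e^L/\sqrt r$. Compressing $\Phi$ to the span of the $b_k$ occurring in $\eta'$, we conclude that
\begin{equation}\label{eq:flat}
\lambda_{\min}(Y^\Phi)\geq\inf_{r\leq n}\ \inf_{\Psi\in\cP_{m,r}}\Lambda_\Psi-\delta .
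\end{equation}

For such $\eta'$ and any $Z\in M_d$ we have $|\langle\eta',(Z\otimes\Psi_{ij})\eta'\rangle|\leq e^{2L}r^{-1/2}\|Z\|_{HS}$. The map $G\mapsto g(G)$ is Lipschitz for the Hilbert--Schmidt norm, with the same constant as $g$. Hence $\Lambda_\Psi$ is an $O(r^{-1/2})$-Lipschitz function of $G$. By \eqref{eq:single}, its median is at least $\lambda_*-2\delta$ for large $d$, uniformly in $r\leq d$ and $\Psi$. Gaussian concentration gives
\[
\PP(\Lambda_\Psi<\lambda_*-3\delta)\leq e^{-\gamma_1rd},
\]
with $\gamma_1>0$ independent of $r$, $d$ and $\Psi$.

For the norm $\max_{ij}\|\Psi_{ij}\|$, the set $\cP_{m,r}$ lies in the unit ball of a real space of dimension $m^2r^2$. So it has a $\delta/M$-net of size at most $e^{K_1r^2}$, where $K_1=m^2\log(1+2M/\delta)$. Passing to the net changes $\Lambda_\Psi$ by at most $\delta$. For $\eps=\min\{1,\eps_1,\gamma_1/(2K_1)\}$,
\[
\sum_{1\leq r\leq\eps d}e^{K_1r^2-\gamma_1rd}\longrightarrow0 .
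\]
Together with \eqref{eq:flat} and \eqref{eq:couple}, this proves (2).
\end{proof}

\begin{cor}\label{cor:local}
Fix $m\geq2$ and let $W$ be as in \eqref{eq:W}.
\begin{enumerate}
\item If $c>c_m$, there is $\eps=\eps(m,c)>0$ such that, with probability tending to one, the compression of $W$ to $E\otimes\C^m$ is separable for every subspace $E\subset\C^d$ with $\dim E\leq\eps d$.
\item If $c<c_m$, then with probability tending to one this compression is entangled for some $E$ with $\dim E\leq m$.
\end{enumerate}
\end{cor}
\begin{proof}
If $c>c_m$, the support of $\mu_c$ is an interval and $\lambda_*(\mu_c)=\lambda(\mu_c,t)>0$ by Theorem \ref{main-thm}. An entangled compression is detected by some $\Phi\in\cP_{m,n}$ with $n\leq\dim E$ \cite{HHH}. That map would also detect $W$, which Proposition \ref{prop:uniform}(2) excludes.

If $c<c_m$, the partial transpose of $W$ has a negative eigenvalue with probability tending to one. A corresponding eigenvector has Schmidt rank at most $m$, so it lies in $E\otimes\C^m$ for some $E$ with $\dim E\leq m$.
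\end{proof}

\begin{remark}
By \cite[Theorem 1.1]{Nechita}, $W$ is asymptotically entangled whenever $2\sqrt c\,(1+\sqrt{m-1})<m-1$. For large $m$ this covers $c_m<c<(\frac14-o(1))m$. In that range the least dimension of a subspace $E$ carrying entanglement is therefore of order exactly $d$.
\end{remark}

\subsection{Growing blocks}
When $m\to\infty$, the two bounds $C\geq-1$ and $\Tr_mC^2\leq m$ can be applied directly to the random matrix. We follow the one-sided Gaussian comparison of Tropp \cite{T1,T2}, and use three known results.
\begin{itemize}
\item Stahl's theorem \cite{Stahl}: for Hermitian $A$ and $Y$, we have $\Tr e^{A+\theta Y}=\int e^{\theta x}d\nu(x)$, where $\nu$ is a positive measure on $[\lambda_{\min}(Y),\lambda_{\max}(Y)]$.
\item Buchholz's inequality \cite{Buchholz}: for Hermitian $a_k$ and a pairing of $\{1,\dots,2l\}$, the sum of $\Tr(a_{k_1}\cdots a_{k_{2l}})$ over indices constant on the pairs has modulus at most $\Tr(\sum a_k^2)^l$.
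\item The GUE bound $\E\Tr e^{uG_1}\leq d\,e^{2u+u^2/(2d)}$ for $u\geq0$ \cite{HT}.
\end{itemize}
Wick's formula weights each pairing by a nonnegative number. So the last two results imply, for Hermitian $a_k\in M_n$ with $\sum a_k^2\leq1$,
\begin{equation}\label{eq:mgf}
\E\Tr\exp\Big(u\sum_kG_k\otimes a_k\Big)\leq nd\,e^{2u+u^2/(2d)} .
\end{equation}

\begin{thm}\label{thm:balanced}
Let $m,d\to\infty$ with $p/(md)\to c>0$. Let $\Phi\in\cP_{m,n}$ be any deterministic sequence of maps with $\log(nd)=o(\min(m,d))$. For every $\delta>0$,
\[
\PP\big(\lambda_{\min}(W^\Phi)\geq1-2/\sqrt c-\delta\big)\longrightarrow1 .
\]
In particular, for $c>4$ the probability that $\Phi$ detects $W$ tends to zero.
\end{thm}
For $m=d$, the value $1-2/\sqrt c$ is the limit of the least eigenvalue for $\Phi=t$ \cite{Aubrun}, so the bound is attained.

\begin{proof}
Put $Y_k=1-(g_kg_k^*)^\Phi$, so that $W^\Phi=1-\frac1p\sum Y_k$. Since $C+1\geq0$, the map $x\mapsto\Phi(x)+\Tr(x)1$ is completely positive. Hence $Y_k\leq1+\|g_k\|_{op}^2$, where $g_k$ is viewed as a $d\times m$ matrix. For a suitable absolute constant $K_2\geq1$ and $R=K_2(m+d)$, the event $\mathcal E_k=\{1+\|g_k\|^2_{op}\leq R\}$ fails with probability at most $e^{-(m+d)}$. So, with probability tending to one, $Y_k=\tilde Y_k:=Y_k1_{\mathcal E_k}$ for all $k$.

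The event $\mathcal E_k$ is invariant under $U(d)\times U(m)$. Therefore $\E\tilde Y_k$ is a scalar $\eps_0$, and $|\eps_0|\leq e^{-(m+d)/2}$ by Cauchy--Schwarz. The centered matrix $Y_k$ has the same covariance as the Gaussian matrix $Z=\sqrt d\sum_lG_l\otimes\Phi(F_l)$.

Let $\theta=\eps/R$ and $\theta'=\theta e^{\eps/2}$, with $\eps>0$ to be chosen. For a Hermitian $A$, let $\mathcal Q_A(Y)$ be the second derivative of $\Tr e^{A+xY}$ at $x=0$. It is a nonnegative quadratic form in $Y$. Stahl's theorem and $\tilde Y_k\leq R$ give
\begin{align*}
\E\Tr e^{A+\theta\tilde Y_k}&\leq(1+\theta|\eps_0|)\Tr e^A+\tfrac12\theta'^2\,\E\mathcal Q_A(\tilde Y_k),\\
\E\Tr e^{A+\theta'Z}&\geq\Tr e^A+\tfrac12\theta'^2\,\E\mathcal Q_A(Z).
\end{align*}
The second line uses the symmetry of $Z$ and $\cosh x\geq1+x^2/2$. Moreover, $\E\mathcal Q_A(\tilde Y_k)\leq\E\mathcal Q_A(Y_k)=\E\mathcal Q_A(Z)$. We may thus replace the summands, one at a time, by independent copies of $Z$. Using \eqref{eq:kad} and \eqref{eq:mgf}, we obtain
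\[
\E\Tr e^{\theta\sum\tilde Y_k}\leq e^{p\theta|\eps_0|}\,\E\Tr e^{\theta'\sqrt pZ}\leq nd\exp\Big(p\theta|\eps_0|+2\theta'\sqrt{pmd}+\tfrac12\theta'^2pm\Big).
\]
By Markov's inequality, the probability that $\lambda_{\max}(\frac1p\sum\tilde Y_k)>2/\sqrt c+\delta$ is at most
\[
nd\exp\Big(-p\theta\Big[\frac2{\sqrt c}+\delta-|\eps_0|-2e^{\eps/2}\sqrt{\frac{md}p}-\frac{\eps e^\eps}2\Big]\Big).
\]
For small $\eps$, the bracket eventually exceeds $\delta/2$. Since $p\theta$ is of order $\min(m,d)$, this probability tends to zero.
\end{proof}

\begin{thebibliography}{LLCM22}
\bibitem[AM21]{AM} O. Arizmendi and J. A. Mingo, \emph{The cyclic group and the transpose of an $R$-cyclic matrix}, J. Operator Theory 85 (2021), 135--151.
\bibitem[ANV16]{ANV} O. Arizmendi, I. Nechita and C. Vargas, \emph{On the asymptotic distribution of block-modified random matrices}, J. Math. Phys. 57 (2016).
\bibitem[AZ26]{AZ} O. Arizmendi and J. Zazueta-Obeso, \emph{Freeness for the $G$-circulant decomposition of the partial transpose of random matrices}, arXiv:2609.09648.
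\bibitem[Aub12]{Aubrun} G. Aubrun, \emph{Partial transposition of random states and non-centered semicircular distributions}, Random Matrices Theory Appl. 1 (2012), 1250001.
\bibitem[AS17]{AS} G. Aubrun and S. Szarek, \emph{Dvoretzky's theorem and the complexity of entanglement detection}, Discrete Anal. (2017); arXiv:1510.00578.
\bibitem[ASY14]{ASY} G. Aubrun, S. Szarek and D. Ye, \emph{Entanglement thresholds for random induced states}, Comm. Pure Appl. Math. 67 (2014), 129--171.
\bibitem[BN13]{BN} T. Banica and I. Nechita, \emph{Asymptotic eigenvalue distributions of block-transposed Wishart matrices}, J. Theoret. Probab. 26 (2013), 855--869.
\bibitem[Buc01]{Buchholz} A. Buchholz, \emph{Operator Khintchine inequality in non-commutative probability}, Math. Ann. 319 (2001), 1--16.
\bibitem[CGvH24]{CGV} C.-F. Chen, J. Garza-Vargas and R. van Handel, \emph{A new approach to strong convergence II. The classical ensembles}, arXiv:2412.00593.
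\bibitem[CHN15]{CHN} B. Collins, P. Hayden and I. Nechita, \emph{Random and free positive maps with applications to entanglement detection}, arXiv:1505.08042.
\bibitem[CM14]{CM} B. Collins and C. Male, \emph{The strong asymptotic freeness of Haar and deterministic matrices}, Ann. Sci. \'Ec. Norm. Sup\'er. 47 (2014), 147--163.
\bibitem[GS19]{GS} M. Gerhold and O. M. Shalit, \emph{On the matrix range of random matrices}, arXiv:1911.12102.
\bibitem[GB02]{GB} L. Gurvits and H. Barnum, \emph{Largest separable balls around the maximally mixed bipartite quantum state}, Phys. Rev. A 66 (2002), 062311.
\bibitem[HT03]{HT} U. Haagerup and S. Thorbj{\o}rnsen, \emph{Random matrices with complex Gaussian entries}, Expo. Math. 21 (2003), 293--337.
\bibitem[HHH96]{HHH} M. Horodecki, P. Horodecki and R. Horodecki, \emph{Separability of mixed states: necessary and sufficient conditions}, Phys. Lett. A 223 (1996), 1--8.
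\bibitem[JLN14]{JLN} M. A. Jivulescu, N. Lupa and I. Nechita, \emph{On the reduction criterion for random quantum states}, J. Math. Phys. 55 (2014).
\bibitem[Kad52]{Kadison} R. V. Kadison, \emph{A generalized Schwarz inequality and algebraic invariants for operator algebras}, Ann. of Math. 56 (1952), 494--503.
\bibitem[LM26]{LM} C. Lancien and K. McShane, \emph{Moment-based PPT criteria for random bipartite states}, arXiv:2607.11369.
\bibitem[Leh99]{Lehner} F. Lehner, \emph{Computing norms of free operators with matrix coefficients}, Amer. J. Math. 121 (1999), 453--486.
\bibitem[LLCM22]{LLCM} P. Liu, Z. Liu, S. Chen and X. Ma, \emph{Fundamental limitation on the detectability of entanglement}, arXiv:2208.02518.
\bibitem[MS26]{MS} A. Montanari and B. Saeed, \emph{Variational formulas for the spectrum of block Wishart matrices}, arXiv:2606.27774.
\bibitem[Nec18]{Nechita} I. Nechita, \emph{On the separability of unitarily invariant random quantum states: the unbalanced regime}, arXiv:1802.00067.
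\bibitem[NS06]{NS} A. Nica and R. Speicher, \emph{Lectures on the Combinatorics of Free Probability}, Cambridge University Press, 2006.
\bibitem[Per96]{Peres} A. Peres, \emph{Separability criterion for density matrices}, Phys. Rev. Lett. 77 (1996), 1413--1415.
\bibitem[Sta13]{Stahl} H. R. Stahl, \emph{Proof of the BMV conjecture}, Acta Math. 211 (2013), 255--290.
\bibitem[St{\o}65]{Stormer} E. St{\o}rmer, \emph{On the Jordan structure of $C^*$-algebras}, Trans. Amer. Math. Soc. 120 (1965), 438--447.
\bibitem[Tro25]{T1} J. A. Tropp, \emph{Comparison theorems for the minimum eigenvalue of a random positive-semidefinite matrix}, arXiv:2501.16578.
\bibitem[Tro26]{T2} J. A. Tropp, \emph{Comparison theorems for the extreme eigenvalues of a random symmetric matrix}, arXiv:2603.04365.
\bibitem[VDN92]{VDN} D. V. Voiculescu, K. J. Dykema and A. Nica, \emph{Free Random Variables}, American Mathematical Society, 1992.
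\end{thebibliography}
\end{document}
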